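\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hyperfootnotes=false]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}_d}
\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\esn}{^{\mathrm{ESN}}}
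\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bfi}{\bfseries\itshape}

\begin{document}

\title{{\bf Random reservoirs emulate contractive recurrent networks:\\ dimension-free rates and a sharp $3/2$ law}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard echo state network, with independent Gaussian weights and a linear readout, is shown to approximate contractive recurrent networks with analytic activations at a polynomial rate $N^{-\alpha}$ in its number $N$ of neurons. The target may have an infinite-dimensional state space. The exponent and the constant do not depend on the input dimension, and $1/\alpha$ is polynomial in the weight norms and the memory length of the target. For $\tanh$ networks with input gain $L$ and absolute row sums at most $\rho<1$, the best exponent achievable by any target-independent features is, up to constant factors, $(1-\rho)^{3/2}/L$. The Gaussian echo state network attains this order without knowledge of $L$ or $\rho$. Analyticity is necessary for a polynomial rate. As a consequence, these systems can be learned from a single trajectory, in time polynomial in the input dimension and the inverse accuracy, with no stationarity, mixing or observability assumption.
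\end{abstract}

\tableofcontents

\section{Introduction}

{\bfi Reservoir computing} \cite{Jaeger,Maass} rests on the idea that the recurrent weights of a network need not be trained: a large random network should already contain, among the linear combinations of its neurons, the output of the network that training would have found. {\bfi Echo state networks} (ESNs) are known to be universal when all their weights can be chosen \cite{GO}, and also when the weights are random with a purpose-built block structure \cite{GGOa,LiYang}. In this paper we ask what it costs not to train. How many random neurons are needed to emulate an unknown recurrent network to accuracy $\varepsilon$?

Gonon, Grigoryeva and Ortega \cite{GGO} gave this question a precise setting. Their targets, the {\bfi recurrent Barron functionals}, are recurrent networks with states in $\ell^q$ and a readout of integral type, and they prove bounds of order $N^{-1/2}$ with the aim of avoiding the curse of dimensionality. These bounds have three restrictions. The state equation of the target is linear. The random weights are drawn from a law with respect to which a measure built from the unknown target has a bounded density. Finally, the constant involves the inverse of an $N\times N$ controllability matrix, whose growth is not estimated. We obtain polynomial rates without any of these restrictions, and we determine how fast such rates can be.

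Our approximant is the textbook ESN
\begin{align}
\X_t&=\tanh\big(A\esn\X_{t-1}+C\esn\z_t+\mathbf B\esn\big)\in\R^N,\label{esn}\\
\widehat H_{\W}(\z)&=N^{-1/2}\,\W\cdot\X_0(\z),\label{readout}
\end{align}
with inputs $\z_t$ in the unit ball of $\R^d$. All entries of $A\esn$, $C\esn$ and $\mathbf B\esn$ are independent centered Gaussians. Those of $A\esn$ have variance $g^2/N$, for a fixed $g\in(0,1/2)$, and the others have variance one. Only $\W$ depends on the target.

We proceed in three steps. First, we consider contractive recurrent Barron functionals with analytic activations, whose weight norms and memory length are at most $M$. Theorem~\ref{thm:approx} shows that \eqref{esn}--\eqref{readout} approximates them in mean square, under any input law, with
\[
N=(M/\varepsilon)^{\operatorname{poly}(M)}
\]
neurons, whatever the dimensions of their input and state. With $d$ times as many neurons, a single draw of the reservoir approximates all these targets uniformly over all semi-infinite inputs.

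Second, we find the optimal exponent for $\tanh$ networks whose recurrent matrix has absolute row sums at most $\rho$ and whose input weight vectors have norm at most $L$. Let $\alpha^*(L,\rho)$ be the supremum of those $\alpha$ for which some choice of $N$ target-independent features gives a dimension-free error $O(N^{-\alpha})$. Theorem~\ref{thm:sharp} states that
\begin{equation}\label{law}
\alpha^*(L,\rho)\asymp\frac{(1-\rho)^{3/2}}{L},
\end{equation}
and that \eqref{esn} attains this order. No design of the reservoir can therefore improve the exponent of the Gaussian one by more than a constant factor. Corollary~\ref{cor:analytic} adds that a polynomial rate is impossible if the activation of the target's readout is not analytic.

Third, Theorem~\ref{thm:learn} shows that recursive least squares on the states of \eqref{esn} predicts any bounded trajectory almost as well as the best network in these classes.

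The closest earlier results are static. A sigmoid neuron of gain $L$ can be approximated in a fixed kernel space at cost $(L/\varepsilon)^{O(L)}$ \cite{SSS}, and polynomial-time learning was extended to one hidden layer in \cite{GKKT} and to two nonlinear layers in \cite{GK}. For deeper networks the published method is to compose the approximations layer by layer \cite{ZLJ,GKKT}. With $k$ sigmoid layers this costs $\exp(O(\log^k(1/\varepsilon)))$ \cite{CKLS}. A recurrent network has to be unrolled for about $\log(1/\varepsilon)$ steps, so that method is very far from polynomial here. Lower bounds for linear methods on shallow networks, and the role of smoothness in them, are studied in \cite{DLS,YS,WuLong}. The law \eqref{law} is a nonlinear counterpart of the curse of memory described for linear systems in \cite{LHEL}.

Instead of approximating layers, we deform the whole network with one complex parameter and expand in that parameter. The idea of truncating such an expansion after a conformal change of variable comes from Barvinok's interpolation method for partition functions \cite{Barvinok}, where invariant regions for tree recursions are also used \cite{PR}. The power $3/2$ arises twice. In the upper bound it comes from a corner of angle $2\pi/3$ in a region of complex gains on which all the networks of the class stay bounded. In the lower bound it is the mean-field Lee--Yang edge of a single self-coupled neuron. The infinite-width kernel of \eqref{esn} goes back to \cite{HS}; see \cite{Yang,Dong} for convergence over finite horizons, and \cite{BC,GGOv} for Volterra series in this context.

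\section{Contractive recurrent Barron functionals}

In this section we define the concept classes and a measure of complexity that will determine their approximation exponents.

\subsection{Notation}

Let $D_d$ be the closed Euclidean unit ball of $\R^d$, and let $\cI=(D_d)^{\Z_-}$ carry the product topology. For functionals on $\cI$, $\|\cdot\|_\infty$ is the supremum norm. Let $q\in(1,\infty]$ and let $p$ be its H\"older conjugate. Unmarked norms are Euclidean for vectors and tensors, and operator norms for linear maps. An operator on $\ell^q$ keeps its norm when extended to complex sequences. Products and scalar functions of sequences are taken componentwise.

We write $I_k(S)$ for the multiple Wiener integral of a $k$-tensor $S$ with respect to a standard Gaussian vector or an isonormal process. It satisfies $\E I_k(S)^2\le k!\|S\|^2$. We use Gaussian concentration, the Gaussian Poincar\'e inequality and the usual norm bounds for Gaussian matrices freely \cite{Vershynin}. \emph{The positive constants $c_1,c_2,\dots$ and those implied by $O(\cdot)$ depend at most on $g$.} Their values may change from one statement to the next.

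\subsection{Definition of the concept classes}

Following \cite{GGO}, consider linear maps $A:\ell^q\to\ell^q$ and $C:\R^d\to\ell^q$, a vector $\mathbf B\in\ell^q$, and a probability measure $\mu$ on $\R\times\ell^p\times\R^d\times\R$ with $\int|wb|\,d\mu<\infty$. They determine the system
\begin{align}
\x_t&=\sigma_1(A\x_{t-1}+C\z_t+\mathbf B),\qquad t\in\Z_-,\label{system}\\
H(\z)&=\int w\,\sigma_2(\ba\cdot\x_{-1}+\bc\cdot\z_0+b)\,\mu(dw,d\ba,d\bc,db).\label{barron}
\end{align}

\begin{definition}\label{def:C}
For $M\ge2$, the class $\mathcal C_d(M)$ of {\bfi contractive analytic functionals} consists of the functionals \eqref{system}--\eqref{barron} such that:
\begin{description}
\item[(i)] $\sigma_1(0)=0$, and $|\sigma_j^{(k)}|\le k!M^k$ on $\R$ for $j=1,2$ and all $k\ge1$;
\item[(ii)] $\|A\|\sup|\sigma_1'|\le1-1/M$, and $p,\|A\|,\|C\|\le M$;
\item[(iii)] $|H(0)|\le M$, $\int|w|\,d\mu\le M$, and $\|\ba\|_p,\|\bc\|\le M$ $\mu$-almost everywhere.
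\end{description}
\end{definition}

By (ii), equation \eqref{system} has a unique bounded solution. The derivative bound in (i) holds, for some $M$, for the identity, $\tanh$, the logistic function, softplus, GELU and the sine. There is no bound on the biases. Networks of any finite width are included by padding with zeros. For $q=2$, condition (ii) is the usual spectral norm condition for the echo state property.

\begin{definition}
For $L\ge1$ and $\rho\in[1/2,1)$, the class $\mathcal T_d(L,\rho)$ of {\bfi tanh networks} consists of the functionals $H(\z)=\ba\cdot\x_0(\z)$, where $\|\ba\|_1\le1$ and
\[
x_{t,i}=\tanh\Big(\sum_{j\in\N}A_{ij}x_{t-1,j}+\bc_i\cdot\z_t+B_i\Big),\qquad \sum_j|A_{ij}|\le\rho,\quad\|\bc_i\|\le L,\quad i\in\N .
\]
\end{definition}

\subsection{Volterra series and the order of a functional}

For a multi-index $\nu=(\nu_t)_{-T<t\le0}$ put $|\nu|=\sum_t\nu_t$ and $\z^{\otimes\nu}=\bigotimes_t\z_t^{\otimes\nu_t}$. This tensor has norm at most one. For $Y=\R$ or $Y=\ell^q$, let $\cV_T(Y)$ be the Banach space of maps
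\[
F(\z)=\sum_\nu S_\nu\z^{\otimes\nu}\quad\text{with}\quad\|F\|_\cV=\inf\sum_\nu e^{|\nu|}\|S_\nu\|<\infty .
\]
Here $S_\nu:(\R^d)^{\otimes|\nu|}\to Y$ is linear and the infimum runs over all representations of $F$ on $\cI$. This norm dominates the supremum norm. Applying a bounded linear map to the values of $F$ multiplies it by at most the norm of that map.

\begin{definition}
A functional $H:\cI\to\R$ {\bfi has order} $\Lambda\ge1$ if $\|H\|_\infty\le\Lambda$ and, for every $m\in\N$, there is $F\in\cV_{\lceil\Lambda m\rceil}(\R)$ with
\[
\|H-F\|_\infty\le\Lambda e^{-m},\qquad\|F\|_\cV\le e^{\Lambda m}.
\]
\end{definition}

Clearly $\cV_T(\R)$ is a Banach algebra. The following vector-valued version is the reason why the width of the target plays no role.

\begin{proposition}\label{prop:algebra}
If $F,G\in\cV_T(\ell^q)$, then $\|FG\|_\cV\le2\|F\|_\cV\|G\|_\cV$.
\end{proposition}

\begin{proof}
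It suffices to multiply two terms. Let $S,S'$ be their coefficient maps, with rows $S_i,S_i'$. Up to a permutation of tensor factors, the coefficient map of the product is $U\mapsto(S_i\cdot US_i')_i$, where the tensor $U$ is viewed as a matrix. Let $U$ have Frobenius norm one and let $\xi$ be a standard Gaussian vector. Then
\[
|S_i\cdot US'_i|\le\|S'\|\,\|U^\top S_i\|=\sqrt{\pi/2}\,\|S'\|\,\E|(SU\xi)_i| .
\]
By Minkowski's inequality, the $\ell^q$ norm of the right side is at most $2\|S'\|\|S\|\,\E\|U\xi\|\le2\|S\|\|S'\|$.
\end{proof}

We also need two classical facts in one variable. First, if a polynomial of degree at most $n$ is bounded by one on $[-1,1]$, then
\begin{equation}\label{coef}
\text{the absolute values of its coefficients sum to at most }3^{n+1}.
\end{equation}
Indeed, its Chebyshev coefficients are bounded by $2$, and the coefficient sum of the $k$th Chebyshev polynomial is at most $3^k$. The second fact is the following.

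\begin{proposition}\label{prop:onedim}
Let $0<a\le1\le R$. Let $u$ be holomorphic and bounded by one on $|\Im y|\le a$, and real on $\R$. There are real polynomials $\pi_j$ of degree at most $16Rj/a$ such that $|\pi_j|\le10\cdot3^{-j}$ and $u=\sum_{j\ge1}\pi_j$ on the rectangle $|\Re y|\le R$, $|\Im y|\le a/64$.
\end{proposition}

\begin{proof}
The function $\theta\mapsto u(2R\cos\theta)$ is holomorphic and bounded by one for $|\Im\theta|\le a/(4R)$. Its $j$th derivative on $\R$ is thus at most $j!(4R/a)^j$. Favard's theorem \cite[Chapter 7]{DL} approximates a periodic function $f$ by a trigonometric polynomial of degree $n$, obtained by convolution, within $\frac\pi2(n+1)^{-j}\sup|f^{(j)}|$. Taking $n=\lfloor16Rj/a\rfloor$ and the even part, we get a polynomial $P_j$ of degree at most $n$ with $|u-P_j|\le2\cdot4^{-j}$ on $[-2R,2R]$.

Put $P_0=0$ and $\pi_j=P_j-P_{j-1}$, so that $|\pi_j|\le10\cdot4^{-j}$ on this interval. Off the real axis, a trigonometric polynomial of degree $n$ grows by at most $e^{n|\Im\theta|}$. This factor is at most $(4/3)^j$ when $|\Im\theta|\le a/(64R)$. The image of that strip under $2R\cos\theta$ is an ellipse with semi-axes at least $2R$ and $a/32$, which contains the rectangle.
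\end{proof}

\section{Approximation}

We first bound the order of the targets. We then show that the ESN approximates any functional of order $\Lambda$ with an exponent proportional to $1/\Lambda$, and finally we prove the lower bounds.

\subsection{A coarse approximation by Gaussian smoothing}

Fix $H\in\mathcal C_d(M)$ and put $\rho=1-1/M$. Let $\x^0$ be the constant solution of \eqref{system} for zero input, let $\mathbf h^0=A\x^0+\mathbf B$, and let $\varsigma=(\varsigma_i)_i$ with $\varsigma_i(y)=\sigma_1(h^0_i+y)-\sigma_1(h^0_i)$. The centered preactivations $\bu_t=A\x_{t-1}+C\z_t+\mathbf B-\mathbf h^0$ satisfy
\begin{equation}\label{centered}
\bu_t=A\varsigma(\bu_{t-1})+C\z_t,\qquad\x_t=\x^0+\varsigma(\bu_t),\qquad\|\bu_t\|_q\le M^2,
\end{equation}
since $A\varsigma$ is a $\rho$-contraction that fixes zero. The next approximation is expensive in its accuracy $\eta$, but we shall use it for a single value of $\eta$.

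\begin{proposition}\label{prop:coarse}
For $\eta\in(0,1)$ there are $T_0\le(M/\eta)^{O(1)}$ and $P\in\cV_{T_0}(\ell^q)$ such that $\|P\|_\cV\le\exp((M/\eta)^{O(1)})$ and $\|P(\z)-\bu_0(\z)\|_q\le\eta$ on $\cI$.
\end{proposition}

\begin{proof}
Let $\xi$ be standard Gaussian in $(\R^d)^{T_0}$ and let $\delta\in(0,1)$. We identify $\z$ with its last $T_0$ entries. For $\mathbf y\in(\R^d)^{T_0}$ define $v_{-T_0}=0$ and
\[
v_t(\mathbf y)=A\varsigma(v_{t-1}(\mathbf y))+C\mathbf y_t-\E\,A\varsigma(v_{t-1}(\delta\xi)),\qquad\bar v_t(\z)=\E\,v_t(\z+\delta\xi).
\]
The subtracted term makes $\bar v_t(0)=0$. By contraction, $\|v_t(\mathbf y)-v_t(\mathbf y')\|_q\le M^2\max_s\|\mathbf y_s-\mathbf y_s'\|$. In particular, $\ba\cdot v_t$ is $M^2$-Lipschitz for the Euclidean norm whenever $\|\ba\|_p\le1$.

Put $V=v_t(\z+\delta\xi)$ and $V'=v_t(\delta\xi)$, so that $\|V-V'\|_q\le M^2$. Let $Q_i$ be the divided difference of $\varsigma_i$, which is $M^2$-Lipschitz in each variable. As $\E V'=0$,
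\[
\E[\varsigma_i(V_i)-\varsigma_i(V_i')]-\varsigma_i(\E V_i)=\E\big[(V_i-V_i')\big(Q_i(V_i,V_i')-Q_i(\E V_i,\E V_i')\big)\big].
\]
By Gaussian concentration, the second factor has $L^p$ norm $O(\sqrt p\,\delta M^4)$, uniformly in $i$. Apply H\"older's inequality and take the $\ell^q$ norm in $i$. The left side then has $\ell^q$ norm $O(\delta M^7)$, and hence
\[
\|\bar v_{t+1}(\z)-A\varsigma(\bar v_t(\z))-C\z_{t+1}\|_q=O(\delta M^8).
\]
Comparison with \eqref{centered} gives $\|\bar v_0-\bu_0\|_q\le M^2\rho^{T_0}+O(\delta M^9)$. This is at most $\eta$ for suitable $T_0$ and $\delta^{-1}$ of size $(M/\eta)^{O(1)}$.

Set $P=\bar v_0$. By the Cameron--Martin formula,
\[
P(\z)=\E\big[v_0(\delta\xi)e^{\xi\cdot\z/\delta-\|\z\|^2/(2\delta^2)}\big]=\sum_{k\ge1}S_k\z^{\otimes k},\qquad S_kU=\frac{\E[v_0(\delta\xi)I_k(U)]}{k!\,\delta^k}.
\]
For $\|\ba\|_p\le1$, the centered variable $\ba\cdot v_0(\delta\xi)$ has variance at most $M^4$. Therefore $\|S_k\|\le M^2\delta^{-k}/\sqrt{k!}$. The tensor $\z^{\otimes k}$ splits into $T_0^k$ blocks, each a rearrangement of some $\z^{\otimes\nu}$. It follows that
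\[
\|P\|_\cV\le M^2\sum_k\frac{(eT_0/\delta)^k}{\sqrt{k!}}\le2M^2\exp(e^2T_0^2/\delta^2).\qedhere
\]
\end{proof}

\subsection{The order of a contractive analytic functional}

We now join the coarse approximation to the true system by a holomorphic family of systems.

\begin{proposition}\label{prop:orderC}
Every $H\in\mathcal C_d(M)$ has order $M^{O(1)}$.
\end{proposition}

\begin{proof}
Set $\kappa=(5M)^{-4}$, $\eta=\kappa/(6M^4)$ and $s_1=1+1/(4M)$. Take $P$ from Proposition~\ref{prop:coarse} and write $P_t=P(\dots,\z_{t-1},\z_t)$. For a readout neuron with parameters $(\ba,b)$, put $\varsigma_*(y)=\sigma_2(\ba\cdot\x^0+b+y)-\sigma_2(\ba\cdot\x^0+b)$.

\smallskip\noindent{\bf Deformed activations.} Let $\chi$ be one of the functions $\varsigma_i$ or $\varsigma_*$. By Definition~\ref{def:C}(i), it is holomorphic on $|\Im y|\le1/(2M)$, with $|\chi'|\le4M$ and $|\chi''|\le16M^2$ there. Apply Proposition~\ref{prop:onedim} to $\chi'/(4M)$ and integrate from zero. On the rectangle
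\[
\mathcal R=\{|\Re y|\le M^5,\ |\Im y|\le1/(128M)\}
\]
we obtain $\chi=\sum_{j\ge1}\Pi_j$, with polynomials of degree $O(M^6j)$ such that $|\Pi_j(y)|\le40M3^{-j}|y|$. Define $\chi^s=\sum_js^{\max(j-J,0)}\Pi_j$. Then $\chi^1=\chi$ and, for a suitable integer $J=O(\log M)$,
\begin{equation}\label{deform}
|\chi^s(y)-\chi(y)|\le100M3^{-J}|y|\le\eta|y|\qquad(y\in\mathcal R,\ |s|\le2).
\end{equation}
Given $T\in\N$, put $\bu_{-T}^s=P_{-T}$ and
\begin{equation}\label{family}
\begin{aligned}
\bu^s_t&=P_t+s\big[A\varsigma^s(\bu^s_{t-1})+C\z_t-P_t\big],\qquad t>-T,\\
f(s,\z)&=H(0)+\int w\,\varsigma_*^s\big(\ba\cdot\varsigma^s(\bu^s_{-1})+\bc\cdot\z_0\big)\,d\mu .
\end{aligned}
\end{equation}
None of the bounds in the next two steps depends on $T$.

\smallskip\noindent{\bf Pointwise bound for $|s|\le s_1$.} We claim that $\|\bu_t^s-\bu_t\|_q\le\kappa$. This is true at $t=-T$. If it holds at $t-1$, the coordinates of $\bu^s_{t-1}$ lie in $\mathcal R$, and
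\[
\bu_t^s-\bu_t=(1-s)(P_t-\bu_t)+sA\big[\varsigma^s(\bu^s_{t-1})-\varsigma(\bu_{t-1})\big].
\]
By \eqref{deform} and the bound on $\chi''$, the norm of the right side is at most
\[
3\eta+2M(M^2+1)\eta+s_1(\rho+16M^3\kappa)\kappa\le3M^3\eta+\Big(1-\frac1{2M}\Big)\kappa=\kappa .
\]
This proves the claim. The argument of $\varsigma_*^s$ in \eqref{family} is then within $5M^2\kappa$ of a real number of modulus at most $M^4+M$, so it lies in $\mathcal R$. A bounded $\ell^q$-valued map with holomorphic coordinates is holomorphic. Hence $f(\cdot,\z)$ is holomorphic and bounded by $M^{O(1)}$ on $|s|<s_1$. At $s=1$ the recursion \eqref{family} is the true one, and so $|f(1,\z)-H(\z)|\le M^{O(1)}\rho^T$.

\smallskip\noindent{\bf Volterra bound near $s=0$.} For power series $U=\sum_kU_ks^k$ with coefficients in $\cV_{T+T_0}$, put $\|U\|_{s_0}=\sum_k\|U_k\|_\cV s_0^k$. By Proposition~\ref{prop:algebra} and \eqref{coef}, there is an integer $n_1\le M^{O(1)}$ such that $\|\Pi_j(U)\|_{s_0}\le E^{n_1j}$ whenever $\|U\|_{s_0}\le E$ and $E\ge2$. Here we use that $\Pi_j$ has no constant term and that its coefficients are bounded uniformly in the coordinate $i$. Consequently,
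\begin{equation}\label{small}
\|\varsigma^s(U)\|_{s_0}\le3E^{n_1J}\qquad\text{if }s_0\le E^{-n_1}/2,
\end{equation}
and the same holds for $\varsigma_*^s$ and scalar series.

Take $E=\|P\|_\cV+2$ and $s_0=\exp(-M^{c_1})$, with $c_1$ large. If $\|\bu_{t-1}^s-P_{t-1}\|_{s_0}\le1$, then
\[
\|\bu_t^s-P_t\|_{s_0}\le s_0(3ME^{n_1J}+eM+E)\le1 .
\]
So this holds for all $t$. Two more applications of \eqref{small}, for $c_1$ large enough, give $\|f\|_{s_0}\le\exp(M^{O(1)})$.

\smallskip\noindent{\bf Truncation.} Let $F$ be the Taylor polynomial of degree $n$ of $f$ at $s=0$, evaluated at $s=1$. The two preceding steps and Cauchy's estimates give
\[
\|H-F\|_\infty\le M^{O(1)}(\rho^T+s_1^{-n}),\qquad\|F\|_\cV\le s_0^{-n}\exp(M^{O(1)}).
\]
Choose $n=T=\lceil8Mm\rceil$.
\end{proof}

\subsection{The order of a tanh network}

For $\tanh$ networks there is a better deformation: we multiply the recurrent matrix by a complex gain. Let
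\[
\psi(\zeta)=\tanh\big(\tfrac23\operatorname{artanh}\zeta\big),\qquad\Omega=\psi(\{|\zeta|<1\})=\tanh\{|\Im h|<\pi/6\}.
\]
The set $\Omega$ is a lens inside the unit disc, with corners of angle $2\pi/3$ at $\pm1$.

\begin{proposition}\label{prop:lens}
For every $s\in\Omega$ there is $\eta\in(0,\pi/4]$ such that $|\Im h|\le\eta$ implies $|\tanh h|\le1$ and $|\Im(s\tanh h)|\le\eta$.
\end{proposition}

\begin{proof}
For $w=\tanh(x+iy)$ we have
\[
\Im w=\frac{\sin2y}{\cosh2x+\cos2y},\qquad1-|w|^2=\frac{2\cos2y}{\cosh2x+\cos2y}.
\]
If $|y|\le\eta\le\pi/4$ and $\theta=2\eta$, it follows that $|w|\le1$ and
\begin{equation}\label{lens}
2|\Im w|\cos\theta\le(1-|w|^2)\sin\theta,\qquad\text{that is,}\qquad|w\pm i\cot\theta|\le1/\sin\theta .
\end{equation}
By symmetry, assume $a=\Re s\ge0$, and put $R=|s|$. By \eqref{lens}, $|\Im(sw)|\le(R-a\cos\theta)/\sin\theta$. We need this to be at most $\theta/2$. In view of the Cusa--Huygens inequality $\theta\ge3\sin\theta/(2+\cos\theta)$, it suffices to find $v=\cos\theta\in[0,1)$ with
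\[
Q(v):=(\tfrac32-a)v^2-(2a-R)v+2R-\tfrac32\le0 .
\]
If $R\le3/4$, take $v=0$. Otherwise put $\delta=R-a$. Applying \eqref{lens} to $s$, with $\theta=\pi/3$, gives $|\Im s|\le\sqrt3(1-R)$. Hence
\[
\delta\le|\Im s|\le2(1-R),\qquad\delta(2R-\delta)=(\Im s)^2\le3(1-R)^2 .
\]
The second inequality gives $\delta\le1/4$, so the minimizer $(2a-R)/(3-2a)$ of $Q$ lies in $[0,1)$. Together they give $6\delta(2R-1)\le3\delta(2R-\delta)\le9(1-R)^2$. The discriminant of $Q$ equals $9(1-R)^2-6\delta(2R-1)+4\delta^2$, which is therefore nonnegative. So the minimum of $Q$ is nonpositive.
\end{proof}

\begin{proposition}\label{prop:orderT}
Every $H\in\mathcal T_d(L,\rho)$ has order $O(L(1-\rho)^{-3/2})$.
\end{proposition}

\begin{proof}
Let $\bar A=A/\rho$ and $T=\lceil m/(1-\rho)\rceil$. Define $\x^s_{-T}=0$ and
\[
x^s_{t,i}=\tanh\Big(s\sum_j\bar A_{ij}x^s_{t-1,j}+\bc_i\cdot\z_t+B_i\Big),\qquad f(s,\z)=\ba\cdot\x_0^s .
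\]
Then $|f(\rho,\z)-H(\z)|\le\rho^T\le e^{-m}$. The matrix $\bar A$ is real, with absolute row sums at most one. For $s\in\Omega$, Proposition~\ref{prop:lens} and induction on $t$ therefore show that all preactivations have imaginary part at most $\eta(s)$ in modulus. Hence $f(\cdot,\z)$ is holomorphic and bounded by one on $\Omega$.

We estimate its Taylor coefficients $f_k$ at zero in the norm
\[
\|G\|_\cB=\inf\Big\{\sum_{j\ge0}2^j\max\big(\|G_j\|_\infty,e^{-70Lj}\|G_j\|_\cV\big):\ G=\sum_{j\ge0}G_j,\ G_j\in\cV_T(\R)\Big\}.
\]
Taking Cauchy products shows that this is a Banach algebra norm. Let $u$ be as in Proposition~\ref{prop:onedim}, with $a=1/2$ and $R=L$. Since $\|\bc_i\cdot\z_t/L\|_\cV\le e$, applying \eqref{coef} to $\pi_j(L\,\cdot)$ gives
\[
\|\pi_j(\bc_i\cdot\z_t)\|_\cV\le10\cdot3^{-j}\cdot3(3e)^{32Lj}\le10\cdot3^{-j}e^{70Lj}.
\]
Thus $\|u(\bc_i\cdot\z_t)\|_\cB\le20$.

Now $|\tanh|\le2$ on $|\Im y|\le1$. So $u_{k,i}=\tanh^{(k)}(\cdot+B_i)/k!$ is bounded by $2^{k+1}$ on $|\Im y|\le1/2$, and $\|u_{k,i}(\bc_i\cdot\z_t)\|_\cB\le40\cdot2^k$. For small $s$,
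\[
x^s_{t,i}=\sum_{k\ge0}u_{k,i}(\bc_i\cdot\z_t)\Big(s\sum_j\bar A_{ij}x^s_{t-1,j}\Big)^k .
\]
Give a power series $\sum_kU_ks^k$ the norm $\sum_k320^{-k}\|U_k\|_\cB$. If all $x^s_{t-1,j}$ have norm at most $80$, then $x^s_{t,i}$ has norm at most $40\sum_k(160/320)^k=80$. By induction, $\sum_k320^{-k}\|f_k\|_\cB\le80$.

Write $f(\psi(\zeta),\z)=\sum_j\tilde f_j(\z)\zeta^j$. Then $\|\tilde f_j\|_\infty\le1$. Since $\psi(0)=0$ and $|\psi|\le1$, each $\tilde f_j$ is a combination of $f_0,\dots,f_j$ with coefficients in $[-1,1]$. Hence $\|\tilde f_j\|_\cB\le80\cdot320^j$. The point $\zeta_0\in(0,1)$ with $\psi(\zeta_0)=\rho$ satisfies
\[
\frac{1-\zeta_0}{1+\zeta_0}=\Big(\frac{1-\rho}{1+\rho}\Big)^{3/2},\qquad\text{so}\qquad\frac1{1-\zeta_0}\le\tau:=\Big(\frac2{1-\rho}\Big)^{3/2}.
\]
With $n=\lceil\tau m\rceil$, the function $G=\sum_{j\le n}\tilde f_j\zeta_0^j$ is within $\tau e^{-m}$ of $f(\rho,\cdot)$, and $\|G\|_\cB\le e^{O(n)}$.

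Finally, choose a decomposition of $G$ whose cost is at most $2\|G\|_\cB$, and put $F=\sum_{j\le J}G_j$. Then
\[
\|G-F\|_\infty\le2^{1-J}\|G\|_\cB,\qquad\|F\|_\cV\le2e^{70LJ}\|G\|_\cB .
\]
A suitable $J=O(n)$ gives $\|H-F\|_\infty\le(\tau+2)e^{-m}$ and $\|F\|_\cV\le e^{O(L\tau m)}$.
\end{proof}

\subsection{The kernel of a Gaussian echo state network}

Put $r=g+1/2\in(2g,1)$. The event $\mathcal E=\{\|A\esn\|\le r\}$ has probability at least $1-e^{-c_1N}$. On $\mathcal E$, equation \eqref{esn} is a contraction and has a unique solution. Off $\mathcal E$ we discard the reservoir and set $\X=0$. Let $K_N(\z,\z')=\X_0(\z)\cdot\X_0(\z')/N$.

For a $2\times2$ covariance matrix $\Sigma$, put $\Xi(\Sigma)=\E[\tanh\xi_1\tanh\xi_2]$, where $\xi\sim\mathcal N(0,\Sigma)$. The function $\tanh$ and its first two derivatives are bounded by one, so Gaussian interpolation gives
\begin{equation}\label{lip}
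|\Xi(\Sigma)-\Xi(\Sigma')|\le2\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}| .
\end{equation}
Write $\z^-=(\dots,\z_{-2},\z_{-1})$. As $2g^2<1$, the contraction principle yields a unique positive semidefinite kernel $K$ on $\cI$, bounded by one, such that
\begin{equation}\label{kernel}
K(\z,\z')=\E\big[\tanh(G(\z)+b)\tanh(G(\z')+b)\big].
\end{equation}
Here $G$ is a centered Gaussian field with covariance $g^2K(\z^-,\z'^-)+\z_0\cdot\z_0'$, and $b$ is an independent standard Gaussian.

The same matrix $A\esn$ is used at every time step, so the preactivations of \eqref{esn} are not conditionally Gaussian. The next proof shows that this dependence is small.

\begin{proposition}\label{prop:finite}
\begin{description}
\item[(i)] For all $\z,\z'\in\cI$, $\E|K_N(\z,\z')-K(\z,\z')|^2=O(1/N)$.
\item[(ii)] The kernel $K$ is continuous. If $N\ge d$, then with probability at least $1-c_1e^{-c_2\sqrt N}$ the event $\mathcal E$ holds and $\sup_{\z,\z'}|K_N-K|=O((d/N)^{1/4})$.
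\end{description}
\end{proposition}

\begin{proof}
{\bf (i)} We may assume that $N$ is large. Run \eqref{esn} from the zero state at time $-n$, where $n=\lceil\sqrt N\rceil$, whether or not $\mathcal E$ holds. Denote the states by $\tilde\X_t$, and put $k_t=\tilde\X_t(\z)\cdot\tilde\X_t(\z')/N$. On $\mathcal E$ we have $|k_0-K_N|\le2r^n$, so it is enough to treat $k_0$.

Write $\tilde\X_t=\tanh(\Theta V_t)$, where $\Theta$ is a standard Gaussian matrix and $V_t=(g\tilde\X_{t-1}/\sqrt N,\z_t,1)$. Note that $\|V_t\|\le2$. Differentiation gives
\begin{equation}\label{jac}
d\tilde\X_t=\sum_{-n<s\le t}J_{t,s}\,(d\Theta)\,V_s,\qquad\|J_{t,s}\|\le\|A\esn\|^{t-s}.
\end{equation}
For $1\le k\le n$, the $L^{2k}$ norm of $\|A\esn\|$ is at most $2g+O(\sqrt{k/N})\le r$. So $\Gamma=\sum_{k=0}^n\|A\esn\|^k$ satisfies $\E\Gamma^2=O(1)$. By \eqref{jac} and the Poincar\'e inequality, $\operatorname{Var}k_t=O(1/N)$.

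Let $\theta$ be the $i$th row of $\Theta$. Let $\bar V_t$ be the conditional mean of $V_t$ given the other rows, and put $F=V_t-\bar V_t$. When only $\theta$ varies, every term of \eqref{jac} has rank at most one. The Jacobian $DF$ with respect to $\theta$ thus has nuclear norm at most $\Gamma/\sqrt N$. This bounds both its trace and its Frobenius norm. The Poincar\'e inequality gives $\E\|F\|^2=O(1/N)$. The second-order Stein identity \cite{BZ},
\[
\E(\theta\cdot F-\operatorname{tr}DF)^2=\E\|F\|^2+\E\operatorname{tr}\big((DF)^2\big),
\]
then gives $\E(\theta\cdot F)^2=O(1/N)$.

Given the other rows, $(\theta\cdot\bar V_t(\z),\theta\cdot\bar V_t(\z'))$ is Gaussian. Its covariance is within $O(N^{-1/2})$, in $L^1$, of the Gram matrix $\Sigma_t$ of $V_t(\z)$ and $V_t(\z')$. Averaging over $i$ and using \eqref{lip}, we obtain $\E k_t=\E\,\Xi(\Sigma_t)+O(N^{-1/2})$.

Let $\epsilon_t$ be the supremum, over pairs of inputs, of the $L^2$ distance between $k_t$ and the value of $K$ at the two histories up to time $t$. Since $V_t(\z)\cdot V_t(\z')=g^2k_{t-1}+\z_t\cdot\z_t'+1$, equations \eqref{lip} and \eqref{kernel} give
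\[
\epsilon_t\le2g^2\epsilon_{t-1}+O(N^{-1/2}),\qquad\epsilon_{-n}\le1 .
\]
Hence $\epsilon_0=O(N^{-1/2})$.

\smallskip\noindent{\bf (ii)} On $\mathcal E$, contraction shows that $K_N(\z,\z')$ is an $O(N^{-1/2})$-Lipschitz function of $\Theta$ in the Frobenius norm. Extend it to all $\Theta$, with the same Lipschitz constant and with values in $[-1,1]$. By (i) and Gaussian concentration,
\[
\mathbb P\big(\mathcal E\text{ and }|K_N(\z,\z')-K(\z,\z')|>\delta+c_3N^{-1/2}\big)\le2e^{-c_4N\delta^2}.
\]
Outside an event of exponentially small probability, $\mathcal E$ holds and $\|C\esn\|\le3\sqrt N$. Then $K_N$ is $O(1)$-Lipschitz in each argument for the metric $\sum_tr^{|t|}\|\z_t-\z_t'\|$. Letting $N\to\infty$ in (i) shows that $K$ has the same property.

In this metric, $\cI$ has a $\delta$-net whose cardinality has logarithm $O(d\log^2(2/\delta))$. Take $\delta=(d/N)^{1/4}$. If $\delta$ exceeds a small constant, the bound is trivial. Otherwise $N\delta^2=d\delta^{-2}\ge\sqrt N$ dominates that logarithm, and a union bound over pairs of net points concludes the proof.
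\end{proof}

Let $\cH$ be the reproducing kernel Hilbert space of $K$. It approximates Volterra series at a cost that is only exponential in their memory.

\begin{proposition}\label{prop:rkhs}
For $F\in\cV_n(\R)$ there is $f\in\cH$ with $\|F-f\|_\infty\le4e^{-2n}\|F\|_\cV$ and $\|f\|_\cH\le e^{O(n)}\|F\|_\cV$.
\end{proposition}

\begin{proof}
Put $\Psi(\z)=(gK(\z^-,\cdot),\z_0)\in\cH\oplus\R^d$, and realize $G(\z)$ as an isonormal process evaluated at $\Psi(\z)$. Let
\[
\omega(\z)=(1+\|\Psi(\z)\|^2)^{-1}\in[1/3,1],\qquad\omega_t=\omega(\dots,\z_{t-1},\z_t).
\]
By \eqref{kernel}, for every $Y\in L^2$ the function $\z\mapsto\E[Y\tanh(G(\z)+b)]$ has $\cH$-norm at most $\|Y\|_{L^2}$.

\smallskip\noindent{\bf One time step.} Let $\phi$ be the standard Gaussian density and $j\ge0$. Integrate $\coth(y+w)\phi^{(j)}(w)$ around the strip $|\Im w|\le\pi/2$. The only pole is $w=-y$, and $\coth(x\pm i\pi/2)=\tanh x$. We obtain
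\[
\E[v_j(b)\tanh(y+b)]=\phi^{(j)}(y),\qquad v_j(b)=(-1)^{j+1}\frac{\Im\phi^{(j)}(b+i\pi/2)}{\pi\phi(b)} .
\]
In terms of Hermite polynomials, $|v_j(b)|\le2|\mathrm{He}_j(b+i\pi/2)|$. The formula $\mathrm{He}_j(b+y)=\sum_k\binom jky^{j-k}\mathrm{He}_k(b)$ then gives $\|v_j(b)\|_{L^2}\le2\cdot3^j\sqrt{j!}$.

Let $S\in(\cH\oplus\R^d)^{\otimes k}$, let $l$ be an integer with $2l\ge k$, and take $Y=v_{2l-k}(b)I_k(S)$. Gaussian integration by parts gives
\[
\E[Y\tanh(G+b)]=\langle S,\Psi^{\otimes k}\rangle\,\E\phi^{(2l)}(G)=\frac{(-1)^l(2l-1)!!}{\sqrt{2\pi}}\,\omega^{l+1/2}\langle S,\Psi^{\otimes k}\rangle .
\]
Since $(2l-k)!\,k!\le(2l)!\le2^l((2l-1)!!)^2$, we conclude that
\begin{equation}\label{step}
\big\|\omega^{l+1/2}\langle S,\Psi^{\otimes k}\rangle\big\|_\cH\le13^{l+1}\|S\| .
\end{equation}

\smallskip\noindent{\bf Iteration.} For $S\in(\R^d)^{\otimes|\nu|}$ and integers $l_t\ge\nu_t+1$, we claim that
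\begin{equation}\label{iter}
\Big\|\langle S,\z^{\otimes\nu}\rangle\prod_{-n<t\le0}\omega_t^{l_t+1/2}\Big\|_\cH\le g^{-n}13^{\sum_t(l_t+1)}\|S\| .
\end{equation}
For $n=1$ this follows from \eqref{step}. For $n>1$, write $S=\sum_ie_i\otimes S_i$, with $(e_i)$ an orthonormal basis of $(\R^d)^{\otimes\nu_0}$. Let $f_i\in\cH$ be the function that the induction hypothesis associates with $S_i$ and the remaining indices. The tensor $S'=g^{-1}\sum_ie_i\otimes f_i$ satisfies
\[
\|S'\|^2=g^{-2}\sum_i\|f_i\|_\cH^2,\qquad\langle S',\Psi(\z)^{\otimes(\nu_0+1)}\rangle=\sum_i\langle e_i,\z_0^{\otimes\nu_0}\rangle f_i(\z^-).
\]
Applying \eqref{step} to $S'$ proves \eqref{iter}.

\smallskip\noindent{\bf Removal of the weights.} Let $|\nu|\le2n$ and $\beta_t=\nu_t+3/2$, so that $\sum_t\beta_t\le4n$. Expand
\[
\prod_t\Big(\frac{\omega_t}{1-s(1-\omega_t)}\Big)^{\beta_t}=\sum_{j\ge0}Q_js^j .
\]
The $Q_j$ are nonnegative. The sum equals $1$ at $s=1$ and is at most $2^{4n}$ at $s=5/4$. Hence
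\[
0\le1-\sum_{j\le J}Q_j\le(4/5)^J2^{4n}\le e^{-2n}
\]
for some $J=O(n)$. The partial sum is a linear combination of products $\prod_t\omega_t^{l_t+1/2}$ with $l_t\ge\nu_t+1$ and $\sum_tl_t\le3n+J$. The absolute values of its coefficients sum to at most $4^J2^{4n}$. By \eqref{iter}, the function $\langle S,\z^{\otimes\nu}\rangle\sum_{j\le J}Q_j$ has $\cH$-norm at most $e^{O(n)}\|S\|$.

Now choose a representation of $F$ of cost at most $2\|F\|_\cV$. Dropping the terms with $|\nu|>2n$ changes $F$ by at most $2e^{-2n}\|F\|_\cV$. Replace each remaining term by the approximation just constructed.
\end{proof}

\subsection{Main approximation result}

\begin{theorem}\label{thm:approx}
There are $c_1,c_2>0$, depending only on $g$, such that the ESN \eqref{esn}--\eqref{readout} has the following properties for all $d,N\in\N$.
\begin{description}
\item[(i)] For every $H$ of order $\Lambda$ and every probability measure $\gamma$ on $\cI$,
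\[
\Big(\E\inf_\W\|H-\widehat H_\W\|^2_{L^2(\gamma)}\Big)^{1/2}\le c_1\Lambda\,N^{-c_2/\Lambda}.
\]
\item[(ii)] Let $N\ge d$. With probability at least $1-c_1e^{-c_2\sqrt N}$, the event $\mathcal E$ holds and, simultaneously for every $\Lambda$ and every $H$ of order $\Lambda$, there is $\W$ with $\|\W\|\le2(N/d)^{1/16}$ and
\[
\|H-\widehat H_\W\|_\infty\le c_1\Lambda\,(d/N)^{c_2/\Lambda}.
\]
\end{description}
In particular, these bounds hold on $\mathcal C_d(M)$ with $\Lambda=M^{O(1)}$, and on $\mathcal T_d(L,\rho)$ with $\Lambda=O(L(1-\rho)^{-3/2})$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:rkhs}, there is $c_3\ge1$ such that for every integer $m\ge0$ some $f\in\cH$ satisfies
\begin{equation}\label{tradeoff}
\|H-f\|_\infty\le5\Lambda e^{-m},\qquad\|f\|_\cH\le e^{c_3\Lambda m}.
\end{equation}
For $m=0$ we take $f=0$.

We compare the two kernels as in \cite{Bach}. Let $\mathsf K$ and $\mathsf K_N$ be their integral operators on $L^2(\gamma)$, and let $\Delta>0$ be an upper bound for $\|K_N-K\|_{L^2(\gamma\otimes\gamma)}$. In the operator order,
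\[
f\otimes f\le\|f\|_\cH^2\,\mathsf K\le\|f\|_\cH^2(\mathsf K_N+\Delta).
\]
The formula for the value of ridge regression therefore gives
\begin{equation}\label{ridge}
\min_\W\big\{\|f-\widehat H_\W\|^2_{L^2(\gamma)}+\Delta\|\W\|^2\big\}=\Delta\langle f,(\mathsf K_N+\Delta)^{-1}f\rangle\le\Delta\|f\|_\cH^2 .
\end{equation}
By Proposition~\ref{prop:finite}(i), we can choose $\Delta$ with $\E\Delta=O(N^{-1/2})$. Taking in \eqref{tradeoff} the largest $m$ with $e^{c_3\Lambda m}\le N^{1/16}$ proves (i).

On the event of Proposition~\ref{prop:finite}(ii), one value $\Delta=O((d/N)^{1/4})$ serves for all $\gamma$. The minimizer in \eqref{ridge} lies in the ball $\|\W\|\le\|f\|_\cH$. The squared error is continuous, convex in $\W$ and linear in $\gamma$, and $\cI$ is compact. The minimax theorem thus provides a single $\W$ in this ball with $\|f-\widehat H_\W\|_\infty^2\le\Delta\|f\|_\cH^2$. Taking the largest $m$ with $e^{c_3\Lambda m}\le(N/d)^{1/16}$ proves (ii).

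The last assertion follows from Propositions~\ref{prop:orderC} and~\ref{prop:orderT}.
\end{proof}

\begin{remark}
{\bf Curse of dimensionality.} Accuracy $\varepsilon\le1/2$ is reached with $N=(\Lambda/\varepsilon)^{O(\Lambda)}$ in mean square, and with $N=d(\Lambda/\varepsilon)^{O(\Lambda)}$ uniformly. The normalization of the inputs matters. Inputs in a ball of radius $R$ are covered by rescaling, which multiplies the input gain by $R$. The next subsection shows that the resulting loss in the exponent cannot be avoided.
\end{remark}

\subsection{The optimal exponent}

A {\bfi feature scheme} of size $N$ is a jointly measurable random map $\Phi:\cI\to\R^N$ with bounded realizations. Its law may depend on the concept class, but not on the target or on the input law. The definition covers reservoirs of any architecture with a linear readout, including those followed by a random feature layer as in \cite{GGO}. Put
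\[
\operatorname{err}(\Phi,H)=\sup_\gamma\Big(\E\inf_{\W\in\R^N}\|H-\W\cdot\Phi\|^2_{L^2(\gamma)}\Big)^{1/2}.
\]
The readout is unconstrained and may depend on $\gamma$. A lower bound for this error also applies to uniform approximation.

Let $E_n(\varphi)$ be the error of best uniform approximation of $\varphi$ on $[-1/2,1/2]$ by polynomials of degree at most $n$. The next proof combines averaging over parallels of a sphere, as in \cite{DLS}, with a dual polynomial, as in \cite{Sherstov}.

\begin{proposition}\label{prop:lower}
Let $\varphi:[-1,1]\to[-1,1]$ be continuous, let $n\in\N$, and put $d=3n+1$. For $\bu\in\mathbb S^{d-1}$, let $H_\bu$ be a functional that takes the value $\varphi(\bu\cdot\mathbf y)$ on each constant input $\mathbf y\in\mathbb S^{d-1}$. Then every feature scheme of size $N$ satisfies
\[
\sqrt2\,\sup_\bu\operatorname{err}(\Phi,H_\bu)\ge E_n(\varphi)-3\sqrt N\,2^{-n/2}.
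\]
\end{proposition}

\begin{proof}
By Chebyshev's alternation theorem, there is a finitely supported signed measure $\lambda$ on $[-1/2,1/2]$, of total variation one, that annihilates polynomials of degree at most $n$ and satisfies $\int\varphi\,d\lambda=E_n(\varphi)$. Let $\upsilon$ be the uniform law on the sphere, and $\upsilon_{\bu,y}$ the uniform law on the parallel $\{\mathbf y:\bu\cdot\mathbf y=y\}$. Define
\[
\mathsf Rf(\bu)=\iint f\,d\upsilon_{\bu,y}\,\lambda(dy),\qquad\gamma_\bu=\tfrac12\upsilon+\tfrac12\int\upsilon_{\bu,y}\,|\lambda|(dy).
\]
We view $\gamma_\bu$ as a law on constant inputs.

By the Funk--Hecke formula and Laplace's integral \cite[Chapter 2]{AH}, $\mathsf R$ multiplies spherical harmonics of degree $k$ by $\int P_k\,d\lambda$. Here
\[
P_k(y)=\E\big(y+i\sqrt{1-y^2}\,\xi\big)^k
\]
is a polynomial of degree $k$, and $\xi$ is one coordinate of a uniform point of $\mathbb S^{d-2}$. The multiplier vanishes for $k\le n$. We have $\E\xi^{2n}\le(2n-1)!!/(d-1)^n\le3^{-n}$. For $k>n$ and $|y|\le1/2$, Minkowski's inequality in $L^n$ therefore gives
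\[
|P_k(y)|\le\E\big(\tfrac14+\tfrac34\xi^2\big)^{n/2}\le2^{-n/2}.
\]
So $\mathsf R$ has norm at most $2^{-n/2}$ on $L^2(\upsilon)$.

Fix a realization of $\Phi$, and let $(e_j)$ be an $L^2(\upsilon)$-orthonormal basis of the span of its components. Let $f$ be a best approximation of $H_\bu$ from that span in $L^2(\gamma_\bu)$, and let $\epsilon(\bu)\le1$ be its error. Then
\[
\|f\|_{L^2(\upsilon)}\le1+\sqrt2\le3,\qquad|E_n(\varphi)-\mathsf Rf(\bu)|\le\sqrt2\,\epsilon(\bu).
\]
The $\upsilon$-null functions in the span form a finite-dimensional space, on which $f\mapsto\mathsf Rf(\bu)$ vanishes for almost every $\bu$. For such $\bu$,
\[
E_n(\varphi)\le\sqrt2\,\epsilon(\bu)+3\Big(\sum_j|\mathsf Re_j(\bu)|^2\Big)^{1/2}.
\]
Average over $\bu\sim\upsilon$ and over $\Phi$, and use the Cauchy--Schwarz inequality.
\end{proof}

We shall combine this with Bernstein's theorem \cite[Chapter 7]{DL}. It states that if $E_n(\varphi)\le\beta e^{-an}$ for all $n$, then $\varphi$ extends holomorphically from $[-1/2,1/2]$ to the open ellipse with foci $\pm1/2$ and minor semi-axis $\frac12\sinh a$. On compact subsets, the extension is bounded in terms of $\beta$, $a$ and $\sup|\varphi|$.

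Define $\alpha^*(L,\rho)$ as the supremum of those $\alpha$ for which there are $\beta<\infty$ and feature schemes $\Phi_{d,N}$ of size $N$ such that
\begin{equation}\label{rate}
\operatorname{err}(\Phi_{d,N},H)\le\beta N^{-\alpha}\qquad\text{for all }d,N\in\N\text{ and }H\in\mathcal T_d(L,\rho).
\end{equation}

\begin{theorem}\label{thm:sharp}
There is $c_1>0$ such that, for all $L\ge1$ and $\rho\in[1/2,1)$,
\[
c_1\frac{(1-\rho)^{3/2}}L\le\alpha^*(L,\rho)\le9\,\frac{(1-\rho)^{3/2}}L .
\]
The exponent on the left is attained, for all $L$ and $\rho$ at once, by the Gaussian ESN \eqref{esn}.
\end{theorem}

\begin{proof}
The left inequality and the last assertion are contained in Theorem~\ref{thm:approx}(i). Assume now that \eqref{rate} holds with $\alpha>0$. For a unit vector $\bu$, consider the network with one neuron
\[
x_t=\tanh(\rho x_{t-1}+L\,\bu\cdot\z_t),\qquad H_\bu=x_0 .
\]
On a constant input $\mathbf y$ its output is $\varphi(\bu\cdot\mathbf y)$, where $\varphi$ is the odd function defined by $\operatorname{artanh}\varphi(y)-\rho\varphi(y)=Ly$.

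We first show that $\alpha\le1/2$. Take $d=2N$, and let $\gamma$ be uniform on the constant inputs given by the coordinate vectors $\mathbf e_j$. The $2N$ functionals $H_{\mathbf e_j}$ are orthogonal in $L^2(\gamma)$, with squared norm $\varphi(1)^2/(2N)$. Their average squared distance to any space of dimension $N$ is at least $\varphi(1)^2/(4N)$, which proves the claim.

Next apply Proposition~\ref{prop:lower} with $N=\lfloor2^{n/2}\rfloor$. It gives $E_n(\varphi)\le\beta'2^{-\alpha n/2}$ for some $\beta'<\infty$ and all $n$. By Bernstein's theorem, $\varphi$ is holomorphic in an ellipse with minor semi-axis $\frac12\sinh(\frac12\alpha\log2)>\alpha/6$.

Since $\varphi$ is odd and real on the real axis, $\varphi(iy)=i\chi(y)$ with $\chi$ real-valued and analytic on $[0,\alpha/6]$. The identity
\[
\arctan\chi(y)-\rho\chi(y)=Ly
\]
holds near zero, and hence on the whole interval. It shows that $\chi'(0)>0$ and that $\chi$ has no positive zero, so $\chi\ge0$. On $[0,\infty)$, the function $\arctan v-\rho v$ is largest at $v_*=\sqrt{(1-\rho)/\rho}$, where it is at most $(1-\rho)v_*$. Therefore
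\[
L\alpha/6\le(1-\rho)^{3/2}/\sqrt\rho\le\sqrt2\,(1-\rho)^{3/2}.\qedhere
\]
\end{proof}

\begin{remark}
{\bf Curse of memory.} The last part of the proof only uses dimensions $d=O(\log N)$. Even if \eqref{rate} is weakened by a factor polynomial in $d$, one still obtains $\min(\alpha,1/2)\le9(1-\rho)^{3/2}/L$. The rate $N^{-1/2}$ of \cite{GGO} therefore has no target-independent extension to nonlinear systems with long memory.
\end{remark}

\subsection{Special case: a single neuron}

Analyticity is needed already in the absence of recurrence.

\begin{corollary}\label{cor:analytic}
Let $\sigma:\R\to\R$ be Lipschitz, and consider the targets $H(\z)=\sigma(\bu\cdot\z_0+b)-\sigma(b)$ with $\|\bu\|=1$ and $b\in\R$. The following statements are equivalent.
\begin{description}
\item[(i)] There are $\alpha,\beta>0$ and feature schemes with $\operatorname{err}(\Phi_{d,N},H)\le\beta d^\beta N^{-\alpha}$ for all these targets and all $d,N$.
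\item[(ii)] There is $M$ such that $|\sigma^{(k)}|\le k!M^k$ on $\R$ for all $k\ge1$.
\end{description}
\end{corollary}

\begin{proof}
Under (ii) the targets lie in $\mathcal C_d(\max(M,2))$, and Theorem~\ref{thm:approx} applies. Under (i), rescale $\sigma$ to be $1$-Lipschitz, and apply Proposition~\ref{prop:lower} to $\varphi=\sigma(\cdot+b)-\sigma(b)$ with $N=\lfloor2^{n/2}\rfloor$. Then $E_n(\varphi)$ decays geometrically, uniformly in $b$. Bernstein's theorem and Cauchy's estimates give (ii).
\end{proof}

\section{Learning from a single trajectory}

Let $\z\in\cI$ be arbitrary. We observe the pairs $(\z_t,y_t)$, $-n<t\le0$, in chronological order, and must predict each $y_t$ before it is revealed. Earlier guarantees for nonlinear systems typically assume that the state is observed \cite{FRS,ZSM}, or that the data are stationary and weakly dependent \cite{GGO}. We assume only that $|y_t|\le Y$.

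Start \eqref{esn} from the zero state at time $-n$, and let $\Phi_t$ be its state divided by $\sqrt N$. The predictions are those of the Vovk--Azoury--Warmuth form of recursive least squares:
\begin{equation}\label{vaw}
\widehat y_t=\Phi_t^\top\Big(\mathbb I+\sum_{-n<s\le t}\Phi_s\Phi_s^\top\Big)^{-1}\sum_{-n<s<t}y_s\Phi_s .
\end{equation}
For a functional $H$, write $H_t=H(\dots,\z_{t-1},\z_t)$. This value depends also on the unobserved past.

\begin{theorem}\label{thm:learn}
Let $n\ge d$ and $N=\lceil\sqrt{dn}\,\rceil$. With probability at least $1-c_1e^{-c_2\sqrt N}$ over the reservoir, the following holds for all trajectories with $|y_t|\le Y$, all $\Lambda$, and all $H$ of order $\Lambda$:
\begin{equation}\label{regret}
\frac1n\sum_{-n<t\le0}(\widehat y_t-y_t)^2\le\frac1n\sum_{-n<t\le0}(H_t-y_t)^2+c_1(Y+\Lambda)^2\Big(\frac dn\Big)^{c_2/\Lambda}.
\end{equation}
This applies to $\mathcal C_d(M)$ with $\Lambda=M^{O(1)}$, and to $\mathcal T_d(L,\rho)$ with $\Lambda=O(L(1-\rho)^{-3/2})$.
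\end{theorem}

\begin{proof}
Since $\|\Phi_t\|\le1$, the regret bound \cite[Theorem 11.8]{CBL} gives, for every $\W\in\R^N$,
\[
\sum_t(\widehat y_t-y_t)^2\le\sum_t(\W\cdot\Phi_t-y_t)^2+\|\W\|^2+NY^2\log(1+n/N).
\]
Work on the event of Theorem~\ref{thm:approx}(ii), and take the readout $\W$ given there. After division by $n$, the last two terms are $O((1+Y^2)(d/n)^{1/4})$. The reservoir is an $r$-contraction, so
\[
|\W\cdot\Phi_t-H_t|\le\|H-\widehat H_\W\|_\infty+\|\W\|r^{t+n}.
\]
The root mean square $\epsilon$ of these differences is therefore $O(\Lambda(d/n)^{c_3/\Lambda})$. Finally, $|H_t-y_t|\le Y+\Lambda$. Replacing $\W\cdot\Phi_t$ by $H_t$ thus changes the average loss by at most $2(Y+\Lambda)\epsilon+\epsilon^2$.
\end{proof}

\begin{remark}
{\bf Noisy observations.} Suppose that $H_t$ is the conditional mean of $y_t$ given the reservoir, the inputs up to time $t$ and the earlier outputs. Take expectations in \eqref{regret}, conditionally on a reservoir in the good event. Then $\frac1n\sum_t\E(\widehat y_t-H_t)^2$ is at most the last term of \eqref{regret}. The inputs may depend on past outputs and predictions, so closed-loop data are covered.
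\end{remark}

\begin{remark}
{\bf Implementation.} Each step of \eqref{esn} and \eqref{vaw} takes $O(N^2)$ operations, and the algorithm does not need $M$, $L$ or $\rho$. For a fixed concept class and fixed $Y$, an excess loss $\varepsilon$ is reached with $d\cdot\operatorname{poly}(1/\varepsilon)$ observations and $d^3\cdot\operatorname{poly}(1/\varepsilon)$ operations.
\end{remark}

\section{Conclusions}

For contractive recurrent networks with analytic activations and bounded weight norms, the price of leaving the recurrent weights untrained is polynomial. A Gaussian reservoir with a linear readout emulates all of them, whatever their width, and learns them from a single trajectory. For $\tanh$ networks with bounded row sums, the optimal exponent is of order $(1-\rho)^{3/2}/L$, and the Gaussian reservoir attains it. For non-analytic activations such as the ReLU, no target-independent reservoir has a polynomial rate with a constant polynomial in the dimension.

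Some questions remain open. We have not found the constant in \eqref{law}. For general activations, and under the spectral norm condition $q=2$, we have shown that the reciprocal exponent is polynomially bounded, but we have not determined its degree. The reservoir gain is restricted to $g<1/2$. Finally, our lower bounds concern linear readouts and worst-case input laws, and they do not apply to methods that train the hidden weights.

\end{document}
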